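# On the grid size needed to construct minimum information copulas

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum information copulas are computed on an $n\times n$ grid, with $n$ taken to be "large enough". We determine how large $n$ must be when the constraints are the moments $E[X^iY^j]$, $1\le i,j\le k$. If these come from a copula which is at least $\varepsilon$ times the uniform copula, then a midpoint grid with $n$ of order $k^3\varepsilon^{-1/2}$ suffices, and we bound the resulting error. For $k\ge5$ and $\varepsilon\le1/2$, no grid fixed in advance, checkerboards included, does better over this class. For a fixed continuous and strictly positive density, the midpoint grid has a sharp threshold $n\sim\gamma k^3$, where $\gamma$ is an explicit function of the density at three corners of the square. For the Gaussian copula with correlation $\rho$, the exponent on this grid rises from $3$ to $(3-|\rho|)/(1-|\rho|)$.

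**Keywords** Bivariate copulas · Information · Discretization · Moment problem · Polynomial inequalities

## 1 Introduction

When dependence is assessed from experts or from limited data, the analyst usually holds a list of expectations rather than a whole copula. One way to complete the specification is to choose the copula with those expectations which has least information relative to independence. Polynomials are a natural choice of constraint functions, and the model is refined by raising their degree (Bedford et al. 2016).

Bedford and Wilson (2014), extending Bedford and Meeuwissen (1997), gave the form of this copula. They approximated it by a maximum entropy distribution on an $n\times n$ grid, and illustrated the method with the constraint functions $xy$ and $xy^2$ and $n=50$. Their Proposition 2 and Theorem 6, which justify the approximation, are qualitative. They do not say when the discrete problem becomes feasible or how accurate its solution is.

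We answer the first question, and give a bound for the second, when the constraint functions are $x^iy^j$, $1\le i,j\le k$. If the moments come from a copula bounded below by $\varepsilon$ times the uniform copula, order $k^3\varepsilon^{-1/2}$ points per axis are enough (Theorem 1). For $k\ge5$ and $\varepsilon\le1/2$, this order cannot be improved over that class by any advance choice of points, cells or smoothing kernels (Theorem 2).

On the midpoint grid, cubic growth is not confined to the worst case. For every continuous and strictly positive copula density $c$, feasibility sets in at

$$n\sim k^3\left[\frac1{1536}\max\left\{\frac{1+\sqrt{7/6}}{c(0,0)},\ \frac{1/2+1/\sqrt3}{c(1,0)},\ \frac{1/2+1/\sqrt3}{c(0,1)}\right\}\right]^{1/2}$$

as $k\to\infty$ (Theorem 3). For the Gaussian and Clayton copulas, whose densities vanish at a corner, we find the exact order (Theorem 4). Its exponent is unbounded within each family.

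There has been related work on checkerboard copulas of maximum entropy, by Piantadosi et al. (2012) and, with mixed moments, by Borwein and Howlett (2019). Kojadinovic and Martini (2025) give a convergent algorithm for such problems, assuming feasibility and keeping $n$ fixed. Tanaka and Toda (2015) bound the error of maximum entropy discretizations without marginal constraints. The closest thresholds we know are one-dimensional. A quadrature formula of degree $k$ with equal weights, or with non-negative weights at equally spaced points, needs order $k^2$ points (Bernstein 1937; Wilson 1970). We borrow from that theory the use of non-negative polynomials peaked at an endpoint.

In Sect. 2, we set out the problems and the tools. We prove the upper bound in Sect. 3 and the lower bound for arbitrary grids in Sect. 4. In Sect. 5, we find the thresholds for individual copulas and give examples. Section 6 concludes.

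## 2 Copulas, grids and polynomials

### 2.1 The continuous and discrete problems

We identify a copula with its probability measure and write $\Pi$ for the uniform copula. The relative information of $P$ to $Q$ is $I(P;Q)$, and $I(P)=I(P;\Pi)$. Given a copula $C$ and a degree $k\ge1$, put

$$\alpha_{ij}=E_C[X^iY^j],\qquad 1\le i,j\le k.$$

The *continuous problem* is to minimize $I$ over the copulas with these moments.

An *array* is a non-negative $n\times n$ matrix $p$ whose rows and columns sum to $1/n$. Let $x_r=(r-\frac12)/n$ and $E_p[F]=\sum_{r,s}p_{rs}F(x_r,x_s)$. Let $\check p$ be the checkerboard copula, with density $n^2p_{rs}$ on cell $(r,s)$. Minimizing $I(\check p)$ is the same as maximizing the entropy of $p$.

The *midpoint problem* is to minimize $I(\check p)$ subject to $E_p[X^iY^j]=\alpha_{ij}$. This is the discrete problem of Bedford and Wilson (2014) with the points placed at the centres of the cells. The *checkerboard problem* has instead the constraints $E_{\check p}[X^iY^j]=\alpha_{ij}$.

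**Definition 1** Let $n_k^-(C)$ be the least $n$ for which the midpoint problem is feasible. Let $n_k^+(C)$ be the least $n_0$ such that it has a feasible array with all entries positive for every $n\ge n_0$.

Clearly $n_k^-\le n_k^+$.

We shall use Theorems 2.1 and 2.2 of Csiszár (1975). Suppose a convex, variation closed set of probability measures contains a member with $I(\cdot\,;Q)<\infty$. Then it contains a unique minimizer $P^*$ of $I(\cdot\,;Q)$, and every member $P$ satisfies

$$I(P;Q)\ge I(P;P^*)+I(P^*;Q).\tag{1}$$

In particular, if a discrete problem has a positive feasible array, its solution is positive.

### 2.2 Polynomial inequalities

Let $\mathcal P_k$ be the polynomials of degree at most $k$, and $\mathcal Q_k$ the bivariate polynomials of degree at most $k$ in each variable. Norms and unlabelled integrals are over $[0,1]$ or $[0,1]^2$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute before Sect. 5.

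For $u\in\mathcal P_k$,

$$\|u\|_\infty\le(k+1)^2\|u\|_1,\qquad \|u'\|_\infty\le2k^2\|u\|_\infty,\qquad \|u'\|_1\lesssim k^2\|u\|_1.\tag{2}$$

The first follows from the Legendre expansion, which gives $\|u\|_\infty\le(k+1)\|u\|_2$. The second is Markov's inequality, and the third is due to Hille et al. (1937).

The error $e_n(u)=n^{-1}\sum_r u(x_r)-\int u$ of the midpoint rule satisfies the standard estimates

$$|e_n(u)|\le\frac{\|u''\|_1}{8n^2},\qquad e_n(u)=\frac{u'(0)-u'(1)}{24n^2}+O\left(\frac{\|u^{(4)}\|_1}{n^4}\right).\tag{3}$$

We also need the Fejér polynomial $D_m\in\mathcal P_{m-1}$, defined by $D_m(\sin^2\theta)=\{\sin m\theta/(m\sin\theta)\}^2$. It has $D_m(0)=1$ and $D_m'(0)=-(m^2-1)/3$, and on $[0,1]$

$$\max\{0,1-2m^2x\}\le D_m(x)\le\min\{1,(m^2x)^{-1}\}.\tag{4}$$

### 2.3 The feasible regions

Put $\mathcal E_n(F)=e_n(F(\cdot,0))+e_n(F(0,\cdot))$. An array is feasible for the midpoint problem if and only if

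$$E_p[F]=E_C[F]+\mathcal E_n(F)\qquad\text{for all }F\in\mathcal Q_k.\tag{5}$$

Indeed, for $F=x^iy^j$ with $i,j\ge1$ this is one of the constraints, and for additive $F=u(x)+v(y)$ it holds for every array.

To remove the additive functions, define the double centring

$$G^\circ=G-\int G\,\mathrm dx-\int G\,\mathrm dy+\iint G.$$

This operation has norm at most $4$ on $L_1$ and on $L_\infty$. It is enough to check (5) on $\mathcal Q_k^\circ=\{F^\circ:F\in\mathcal Q_k\}$. We give this space the $L_1$ norm and write $\mathcal B(\alpha,R)$ for closed balls in its dual.

For a copula $C'$, let $M(C')$ be the functional $F\mapsto E_{C'}[F]$ on $\mathcal Q_k^\circ$, and put $\alpha=M(C)$. For the midpoint problem let $M_n(p)$ be $F\mapsto E_p[F]-\mathcal E_n(F)$. For the checkerboard problem let $M_n(p)=M(\check p)$. In both cases the constraints read $M_n(p)=\alpha$.

The ranges $\mathcal F$ of $M$ and $\mathcal F_n$ of $M_n$ are compact and convex. If $\alpha$ is interior to $\mathcal F_n$, then some mixture which gives positive weight to the constant array is feasible. Hence there is a positive feasible array.

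## 3 A sufficient grid size

We first compare the two feasible regions. No smoothness of the copula is needed.

**Proposition 1** *For either discrete problem there is a number $\delta\lesssim k^6/n^2$ such that:*

(i) *for each copula $C'$ there is an array $p$ with $I(\check p)\le I(C')$ and $\|M_n(p)-M(C')\|\le\delta$;*

(ii) *for each array $p$, $\|M_n(p)-M(\check p)\|\le\delta$.*

*Proof* It suffices to treat the midpoint problem, as the checkerboard case then follows with $2\delta$. Applying (2) in each variable gives, for $F\in\mathcal Q_k$,

$$\Lambda:=\int\sup_y|F_{xx}|\,\mathrm dx+\int\sup_x|F_{yy}|\,\mathrm dy+\|F_x\|_\infty+\|F_y\|_\infty\lesssim k^6\|F\|_1.\tag{6}$$

By (3), $|\mathcal E_n(F)|\le\Lambda/(8n^2)$.

(i) Let $Uu=\sum_r u(x_r)\chi_r$ be the piecewise linear interpolant of $u$, taken to be constant on $[0,x_1]$ and on $[x_n,1]$. The $\chi_r$ are non-negative, sum to one, and each has integral $1/n$. Thus $p_{rs}=E_{C'}[\chi_r(X)\chi_s(Y)]$ is an array. It is the image of $C'$ under a Markov kernel which takes $\Pi$ to the constant array, so $I(\check p)\le I(C')$.

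Now

$$E_p[F]-E_{C'}[F]=E_{C'}[U_y(U_xF-F)]+E_{C'}[U_yF-F].$$

Since $X$ is uniform, the first term has modulus at most $\int\sup_y|U_xF-F|\,\mathrm dx$. Between adjacent points, $|Uu-u|(x)\le\int g(x,t)|u''(t)|\,\mathrm dt$, where the Green's function $g\ge0$ satisfies $\int g(x,t)\,\mathrm dx\le1/(8n^2)$. Each of the two end intervals contributes at most $\|F_x\|_\infty/(8n^2)$. So the first term is $O(\Lambda/n^2)$, and likewise the second.

(ii) For each $y$, the average of $F(\cdot,y)$ over the $r$th interval differs from $F(x_r,y)$ by at most $1/(8n)$ times the integral of $\sup_y|F_{xx}|$ over that interval. Each row and column has mass $1/n$. Averaging in one variable at a time gives $|E_p[F]-E_{\check p}[F]|\le\Lambda/(8n^2)$. □

Let $S_k=[d_k,1-d_k]^2$, where $d_k=1/\{8(k+1)^2\}$. We say that $C\ge\varepsilon\Pi$ on $S_k$ if this inequality holds for all Borel subsets of $S_k$.

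**Proposition 2** *If $C\ge\varepsilon\Pi$ on $S_k$, then $\mathcal B(\alpha,\varepsilon/32)\subset\mathcal F$.*

*Proof* Take $F\in\mathcal Q_k^\circ$, and let $G\in\mathcal Q_k$ be its double centring with respect to the uniform distribution on $S_k$. Then $F=G^\circ$. By (2), the four strips outside $S_k$ carry at most $4d_k(k+1)^2\|G\|_1=\|G\|_1/2$ of the integral of $|G|$. Hence $\int_{S_k}|G|\ge\|F\|_1/8$.

Let $\sigma$ be the double centring of $\operatorname{sign}G$ on $S_k$, extended by zero. As $|\sigma|\le4$, the measure $C'=C-(\varepsilon/4)\sigma\Pi$ is a copula, and

$$E_C[F]-E_{C'}[F]=\frac\varepsilon4\int_{S_k}|G|\ge\frac\varepsilon{32}\|F\|_1.$$

The result follows on comparing support functions. □

**Theorem 1** *There is an absolute constant $K$ with the following property. Let $k\ge1$ and $0<\varepsilon\le1$, let $C\ge\varepsilon\Pi$ on $S_k$, and let $n\ge Kk^3\varepsilon^{-1/2}$. Then the continuous problem has a solution $f$, and the midpoint and checkerboard problems have positive solutions. Either discrete solution $p$ satisfies*

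$$I(\check p;f)\lesssim\frac{k^6\log(2k/\varepsilon)}{\varepsilon n^2}.$$

*Proof* Put $R=\varepsilon/96$. Choose $K$ so that $\delta\le R$ for all $n\ge n_0=\lceil Kk^3\varepsilon^{-1/2}\rceil$, and put $L=\log n_0$.

We twice use the following consequence of comparing support functions. If every point of $\mathcal B(\alpha,R'+R)$ is within $R$ of a compact convex set, then that set contains $\mathcal B(\alpha,R')$.

By Proposition 2, $\mathcal B(\alpha,3R)\subset\mathcal F$. Proposition 1(i), for checkerboards of size $n_0$, shows that each point of $\mathcal B(\alpha,2R)$ is attained by such a checkerboard. Its density is at most $n_0$, so its information is at most $L$. In particular, $f$ exists. Applying Proposition 1(i) again, at size $n$, gives

$$\mathcal B(\alpha,R)\subset\{M_n(q):I(\check q)\le L\}.\tag{7}$$

So $\alpha$ is interior to $\mathcal F_n$, and the discrete solution $p$ exists and is positive.

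Let $q$ be the array which Proposition 1(i) assigns to $f$, and let $t=\delta/(\delta+R)$. Then $\alpha=(1-t)M_n(q)+t\beta$ for some $\beta\in\mathcal B(\alpha,R)$. By (7) and convexity,

$$I(\check p)\le I(f)+L\delta/R.\tag{8}$$

The function $J(\beta)=\inf\{I(C'):M(C')=\beta\}$ is convex and lies between $0$ and $L$ on $\mathcal B(\alpha,R)$. It therefore has a subgradient $H\in\mathcal Q_k^\circ$ at $\alpha$, with $\|H\|_1\le L/R$. It follows that $f$ minimizes $I(C')-E_{C'}[H]$ over all copulas. We apply (1) with $Q$ having density proportional to $e^H$, and then use (8) and Proposition 1(ii):

$$I(\check p;f)\le I(\check p)-I(f)-\{M(\check p)-\alpha\}(H)\le2L\delta/R.$$

This is the required bound. □

## 4 A lower bound for every grid

One might hope to do better by moving the points towards the boundary, or by replacing them with cells or kernels. The next definition allows all of these.

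**Definition 2** A *grid of size $n$* consists of probability measures $\xi_1,\dots,\xi_n$ and $\zeta_1,\dots,\zeta_n$ on $[0,1]$. It *reproduces* $C$ to degree $k$ if, for some array $p$, the measure $\mu_p=\sum_{r,s}p_{rs}\,\xi_r\otimes\zeta_s$ has the moments $\alpha_{ij}$, $1\le i,j\le k$.

For $0\le\tau\le1$, let $C_\tau$ be the copula under which $Y=X-\tau \pmod 1$.

**Theorem 2** *Let $k\ge5$ and $0<\varepsilon\le1/2$. If a grid of size $n$ reproduces each of the copulas $(1-\varepsilon)C_\tau+\varepsilon\Pi$, $0\le\tau\le1$, to degree $k$, then $n\gtrsim k^3\varepsilon^{-1/2}$.*

*Proof* Put $m=\lfloor(k-1)/4\rfloor$ and $\Delta=1/(36m^2)$, and define

$$N(x)=(1-x)D_m(x)^4,\qquad N_1(x)=N(1-x).$$

By (4), $\int N\lesssim m^{-2}$, $\int x^2N\lesssim m^{-6}$, and $N\ge1-9m^2x\ge1/2$ on $[0,2\Delta]$.

The first step is to show that the grid cannot be crowded near $1$. Every $\mu_p$ has marginals $\xi=n^{-1}\sum\xi_r$ and $\zeta=n^{-1}\sum\zeta_s$. The moments of the measures $\mu_p$ form a compact convex set, and the average of the $C_\tau$ is $\Pi$. So some $\mu_p$ reproduces $\Pi$.

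The polynomials $u=1-N-N_1$ and $v=1-N$ take values in $[0,1]$ and vanish at $0$. For this $\mu_p$, therefore,

$$\int u\,\mathrm d\xi\ge\int u(x)v(y)\,\mathrm d\mu_p=\int u\int v\ge1-3\int N.$$

The same argument applies to $\zeta$, and so

$$\int N_1\,\mathrm d\xi\lesssim\Delta,\qquad\int N_1\,\mathrm d\zeta\lesssim\Delta.\tag{9}$$

The second step is to find a line near $(1,1)$ along which the grid can place little mass. Write $z=x-y-\tau$, so that $z(z+1)=0$ on the support of $C_\tau$. For $\eta>0$, define

$$\Psi(\tau)=n\iint N_1(x)N_1(y)\,\mathbf 1\{|z(z+1)|\le\eta\}\,\mathrm d\xi\,\mathrm d\zeta.$$

For fixed $(x,y)$, the indicator is non-zero on a set of $\tau$ of measure at most $8\eta$. By (9), $\int_0^\Delta\Psi\lesssim n\eta\Delta^2$. Take $\eta=\eta_0/n$, with $\eta_0$ a small absolute constant. Then some $\tau\in[0,\Delta]$ has $\Psi(\tau)\le\Delta/16$.

For this $\tau$, consider

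$$F=\{z^2(z+1)^2-\eta^2\}N_1(x)N_1(y).$$

It has degree at most $4m+1\le k$ in each variable and is divisible by $xy$. So it is a linear combination of the constraint functions. Since $p_{rs}\le1/n$, every array satisfies $\mu_p\le n\,\xi\otimes\zeta$, and hence

$$\int F\,\mathrm d\mu_p\ge-\eta^2\Psi(\tau)\ge-\eta^2\Delta/16.$$

On the other hand, $F\le0$ on the support of $C_\tau$, and the range $x\ge1-\Delta$ gives $E_{C_\tau}[F]\le-\eta^2\Delta/4$. Also $z^2(z+1)^2\le12\{(1-x)^2+(1-y)^2+\tau^2\}$, so $E_\Pi[F]\lesssim m^{-8}$.

As the grid reproduces $(1-\varepsilon)C_\tau+\varepsilon\Pi$, we obtain

$$-\eta^2\Delta/16\le-\eta^2\Delta/8+O(\varepsilon m^{-8}).$$

Thus $n^{-2}m^{-2}\lesssim\varepsilon m^{-8}$, and the result follows because $m\asymp k$. □

## 5 The threshold for a given copula

We now fix $C$, use the midpoint grid, and let $k\to\infty$. Implied constants may depend on $C$ and on other fixed parameters. We begin with a reduction which disposes of very coarse grids.

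**Lemma 1** *Let $g$ be positive, with $g(k)\to\infty$ and $g(k+1)/g(k)\to1$. If $\liminf n_k^-/g(k)<t$, then the midpoint problem is feasible along a sequence of pairs $(k,n)$ with $k\to\infty$ and $n/g(k)\to t$.*

*Proof* The polynomial $xy\prod_r(x-x_r)^2$ vanishes on the grid but has positive expectation under $C$. So $n_k^-\ge k/2\to\infty$. Given $n=n_k^-<tg(k)$, lower the degree to the least $k'$ with $tg(k')\ge n$. Lowering the degree preserves feasibility, and $n/g(k')\to t$. □

### 5.1 Positive densities

By (3), the leading part of $\mathcal E_n$ consists of inward derivatives at three corners. We label the corners $v=00,10,01$ and define

$$\partial_{00}F=F_x(0,0)+F_y(0,0),\qquad\partial_{10}F=-F_x(1,0),\qquad\partial_{01}F=-F_y(0,1).$$

From (2) and (3), for $F\in\mathcal Q_k$,

$$\mathcal E_n(F)=\frac1{24n^2}\sum_v\partial_vF+O(k^{10}n^{-4}\|F\|_1).\tag{10}$$

We need the best constants in the bounds for these derivatives. Put

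$$\Gamma_{00}=1+\sqrt{7/6},\qquad\Gamma_{10}=\Gamma_{01}=\tfrac12+\tfrac1{\sqrt3}.$$

**Proposition 3** *Let $m\ge2$. If $F\in\mathcal Q_{2m-2}$ is non-negative on the square, then for each $v$,*

$$-\partial_vF\le\Gamma_v\,m^4(m^2-1)\iint F.$$

*Equality holds for some such $F\neq0$.*

*Proof* The one-variable part of the argument follows a classical method (Szegő 1975, Sects. 7.71–7.72). The orthonormal Legendre polynomials on $[0,1]$, with suitable signs, satisfy $\phi_j(0)=\sqrt{2j+1}$ and $-\phi_j'(0)=j(j+1)\sqrt{2j+1}$. Summing over $j<m$,

$$\sum\phi_j(0)^2=m^2,\quad-\sum\phi_j(0)\phi_j'(0)=\frac{m^2(m^2-1)}2,\quad\sum\phi_j'(0)^2=\frac{m^2(m^2-1)^2}3.$$

Hence there are orthonormal $g_1,g_2\in\mathcal P_{m-1}$ such that each $q\in\mathcal P_{m-1}$, with $q_i=\int qg_i$, satisfies

$$q(0)=mq_1,\qquad-q'(0)=\tfrac12m(m^2-1)(q_1+q_2/\sqrt3).$$

Define functionals on $\mathcal P_{2m-2}$ by

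$$T(u)=\int u,\qquad A(u)=\frac{u(0)}{m^2},\qquad B(u)=\frac{-u'(0)}{m^2(m^2-1)}.$$

Then $T(q^2)\ge q_1^2+q_2^2$, $A(q^2)=q_1^2$ and $B(q^2)=q_1^2+q_1q_2/\sqrt3$.

Write $\Gamma=\Gamma_{00}$ and $\Gamma'=\Gamma_{10}$, and put $\ell=\Gamma T-\frac12\Gamma A-B$ and $\ell'=\Gamma'T-B$. We have

$$\ell(q^2)\ge(\tfrac12\Gamma-1)q_1^2-\frac{q_1q_2}{\sqrt3}+\Gamma q_2^2,\qquad\ell'(q^2)\ge(\Gamma'-1)q_1^2-\frac{q_1q_2}{\sqrt3}+\Gamma'q_2^2.$$

Both forms are perfect squares, because $\Gamma(\Gamma-2)=1/6$ and $\Gamma'(\Gamma'-1)=1/12$.

By Lukács' theorem (Szegő 1975, Theorem 1.21.1), every $u\in\mathcal P_{2m-2}$ which is non-negative on $[0,1]$ has the form $q^2+x(1-x)w^2$, with $q\in\mathcal P_{m-1}$ and $w\in\mathcal P_{m-2}$. On the second summand, $A=0$ and $B\le0$. So $T$, $A$, $T-A$, $\ell$ and $\ell'$ are non-negative on all such $u$. Applying one factor at a time, their tensor products are non-negative on $F$.

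The inequalities now follow, after reflection where necessary, from the identities

$$\begin{aligned}
\Gamma\,T\otimes T-A\otimes B-B\otimes A&=A\otimes\ell+\ell\otimes A+\Gamma\,(T-A)\otimes(T-A),\\
\Gamma'\,T\otimes T-B\otimes A&=\ell'\otimes A+\Gamma'\,T\otimes(T-A).
\end{aligned}$$

For equality in the first case, take $F=G^2$ with $G=2\sqrt3\,\Gamma\,g_1\otimes g_1+g_1\otimes g_2+g_2\otimes g_1$. Then $\iint F=12\Gamma^2+2=24\Gamma+4$ and $-\partial_{00}F=m^4(m^2-1)\Gamma(24\Gamma+4)$. In the second case, take $G=(2\sqrt3\,\Gamma'g_1+g_2)\otimes g_1$. Both terms on the right of the second identity vanish at $G^2$. □

Because of the marginal constraints, the polynomials which certify infeasibility need not be non-negative. We therefore require a local form of Proposition 3. Let $Q_v$ be the square of side $1/k$ at the corner $v$, and let $F^-=\max(-F,0)$.

**Lemma 2** *Along a sequence $k\to\infty$, let $F\in\mathcal Q_k$ satisfy $\|F\|_1\le1$ and $\int_{Q_v}F^-\to0$. Then*

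$$-\partial_vF\le(k/2)^6\left\{\Gamma_v\int_{Q_v}|F|+o(1)\right\}.$$

*Proof* Reflect $v$ to the origin. By (2) and (6), $\|F\|_\infty\lesssim k^4$ and $\|\nabla F\|_\infty\lesssim k^6$. Suppose $F\le-\lambda k^4$ at a point of $Q_v$, where $0<\lambda\le1$. Then $F\le-\lambda k^4/2$ on a part of $Q_v$ of area $\gtrsim\lambda^2k^{-4}$, and so $\int_{Q_v}F^-\gtrsim\lambda^3$. Hence $\sup_{Q_v}F^-=o(k^4)$.

Fix $0<\theta<1$, and put $j=\lceil\theta k\rceil$ and $w=D_j(x)^2D_j(y)^2$. By (4), $0\le w\le1$, $\iint w\le4j^{-4}$, and $w\to0$ uniformly outside $Q_v$. So there are positive $\lambda_k\to0$ for which

$$G=(Fw+\lambda_kk^4)\,w$$

is non-negative on the whole square. It has degree at most $(1+4\theta)k$ in each variable. Moreover,

$$\iint G\le\int_{Q_v}|F|+o(1),\qquad\partial_vG=\partial_vF+O(\theta^2k^6),$$

where the last constant is absolute for large $k$. We apply Proposition 3 to $G$, let $k\to\infty$, and then let $\theta\to0$. □

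**Theorem 3** *Let $C$ have a density $c$ which is continuous and strictly positive on $[0,1]^2$. Then*

$$\lim_{k\to\infty}\frac{n_k^-(C)}{k^3}=\lim_{k\to\infty}\frac{n_k^+(C)}{k^3}=\gamma,\qquad\text{where}\quad\gamma^2=\frac1{1536}\max_v\frac{\Gamma_v}{c(v)}.$$

*Proof* We first show that $\liminf n_k^-/k^3\ge\gamma$. If not, Lemma 1 gives feasible pairs with $n/k^3\to t\in(0,\gamma)$. Let $v$ attain the maximum, and put $j=\lfloor\sqrt k\rfloor$ and $m=\lfloor(k-j)/2\rfloor$.

Let $F$ give equality in Proposition 3, with $\iint F=1$. Put $w=(1-|x-v_1|)^j(1-|y-v_2|)^j$, which is a polynomial on the square. Then $Fw\in\mathcal Q_k$ is non-negative, and

$$E_C[Fw]\le\sup(cw)=c(v)+o(1).$$

Also $\partial_v(Fw)=\partial_vF+O(jk^4)$, while the derivatives at the other corners vanish. Since $24\cdot2^6=1536$, (5) and (10) give

$$0\le E_p[Fw]\le c(v)-\frac{\Gamma_v}{1536\,t^2}+o(1).$$

This is impossible when $t<\gamma$.

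We now show that $\limsup n_k^+/k^3\le\gamma$. Theorem 1 gives $n_k^+=O(k^3)$. So if the claim fails, there are pairs with $n/k^3\to t\in(\gamma,\infty)$ for which $\alpha$ is not interior to $\mathcal F_n$. By separation, there is then $F\in\mathcal Q_k^\circ$ with

$$\|F\|_1=1,\qquad\min_pE_p[F]\ge E_C[F]+\mathcal E_n(F).$$

Let $\tilde F$ be the step function equal to $F(x_r,x_s)$ on cell $(r,s)$. In one variable, $\|\tilde u-u\|_1\le\|u'\|_1/(2n)$. Using this and (2) in each variable in turn,

$$\|\tilde F-F\|_1\lesssim k^2/n\to0.\tag{11}$$

Linear programming duality provides step functions $\varphi,\psi$ such that

$$W=\tilde F-\varphi(x)-\psi(y)\ge0,\qquad\int\varphi=\min_pE_p[F],\qquad\int\psi=0.$$

As $c$ is bounded and has uniform marginals,

$$E_C[W]\le-\mathcal E_n(F)+o(1).\tag{12}$$

The right side is bounded, by (3) and (6). Since $c$ is bounded below, $\|W\|_1=O(1)$. Now $\varphi=\int(\tilde F-W)\,\mathrm dy$, so $\|\varphi\|_1=O(1)$, and then $\|\psi\|_1=O(1)$. Consequently, at each corner,

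$$\int_{Q_v}|F-W|\le\|F-\tilde F\|_1+\frac{\|\varphi\|_1+\|\psi\|_1}k\to0.$$

Lemma 2 therefore applies. With (10) and the continuity of $c$, it gives

$$-\mathcal E_n(F)\le\frac1{1536\,t^2}\sum_v\Gamma_v\int_{Q_v}W+o(1)\le\frac{\gamma^2}{t^2}E_C[W]+o(1).$$

As $t>\gamma$, (12) forces $E_C[W]\to0$, and so $\|W\|_1\to0$. But $W^\circ=\tilde F^\circ$ and $F^\circ=F$. Hence $1=\|F\|_1\le4\|W\|_1+4\|F-\tilde F\|_1\to0$, a contradiction. □

For these copulas, cell averages save at least a factor of order $k$. Indeed, the copulas $C'$ in the proof of Proposition 2 then have uniformly bounded densities. By the estimate in (11), which holds for $n\ge k^2$, replacing $C'$ by its checkerboard changes $M(C')$ by $O(k^2/n)$. So the checkerboard problem is feasible once $n$ exceeds a constant multiple of $k^2$. Theorem 2 shows that this saving is lost if only a lower bound on the copula is assumed.

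### 5.2 Densities which vanish at a corner

Many standard copulas put little mass near some corner. The threshold then depends on the tail order there (Hua and Joe 2011), which is $a+2$ in the following notation.

**Theorem 4** *Let $a>0$, $b\ge0$ and $\omega(d)=d^a\{\log(1/d)\}^b$. Suppose that $C$ has a density $c$ and that, for $0<d\le1/4$:*

(i) *$c\gtrsim\omega(d)$ on $[d,1-d]^2$;*

(ii) *at one fixed corner $v\in\{00,10,01\}$, the square of side $d$ has probability $\lesssim d^2\omega(d)$.*

*Then, as $k\to\infty$,*

$$n_k^-(C)\asymp n_k^+(C)\asymp k^{3+a}(\log k)^{-b/2}.$$

*Proof* Write $g(k)$ for the last expression. The upper bound is Theorem 1 with $\varepsilon\asymp\omega(d_k)$.

For the lower bound, suppose that there are feasible pairs with $n/g(k)\to t>0$. By Lemma 1, it is enough to bound $t$ below by a positive constant depending only on $C$.

Fix an integer $l>a+2$, and put $m=\lfloor k/l\rfloor$ and $N=(1-x)^2D_m^l\in\mathcal P_k$. Then $N(1)=N'(1)=0$ and $-N'(0)\asymp k^2$. By (2) and (4), $\|N^{(4)}\|_1\lesssim k^6$. Since $n/k^2\to\infty$, (3) gives $-e_n(N)\asymp k^2/n^2$.

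Take $F=N(|x-v_1|)N(|y-v_2|)\ge0$. Then $\mathcal E_n(F)$ is $e_n(N)$ or $2e_n(N)$. Decomposing the square according to the corner squares of side $2^jm^{-2}$, we find from (4) and (ii) that

$$E_C[F]\lesssim\sum_{j\ge0}2^{-jl}(2^jm^{-2})^{2+a}(\log k)^b\lesssim k^{-4-2a}(\log k)^b.$$

By (5), $E_C[F]+\mathcal E_n(F)\ge0$. Thus $k^2/n^2\lesssim k^{-4-2a}(\log k)^b$ for large $k$, with a constant independent of $t$. This gives $t\gtrsim1$. □

### 5.3 Examples

For the uniform copula, Theorem 3 gives $\gamma\approx0.0368$. The continuous solution is $\Pi$ for every $k$, yet the grid must grow cubically. The obstruction appears at modest sizes. With $m=6$ in Proposition 3,

$$g_1(x)=6-105x+560x^2-1260x^3+1260x^4-462x^5.$$

The polynomial $u=g_1^2$ has $\int u=1$ and $u(0)=36$, and direct calculation gives $e_{50}(u)\approx-0.0220$. By (5), a feasible array for $k=10$ and $n=50$ would have

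$$E_p[u(X)u(Y)]=1+72\,e_{50}(u)\approx-0.58.$$

So the $50\times50$ midpoint grid cannot reproduce the moments of independence to degree ten.

The Clayton copula with parameter $\theta>0$ has density

$$c(x,y)=(1+\theta)(xy)^\theta(x^\theta+y^\theta-x^\theta y^\theta)^{-2-1/\theta}.$$

Here $c\gtrsim\min(x,y)^\theta$ everywhere, and $c\lesssim x^\theta$ near $(0,1)$. Theorem 4 gives $n_k^\pm\asymp k^{3+\theta}$.

Finally, consider the Gaussian copula with $0<|\rho|<1$. Put $b=|\rho|/(1-|\rho|)$ and $z=\Phi^{-1}(1-d)$, where $\Phi$ is the standard normal distribution function. Then $z^2\asymp\log(1/d)$ and $e^{-z^2}\asymp d^2\log(1/d)$. In normal scores $s,t$ with $|s|,|t|\le z$,

$$c\ge\exp\left\{-\frac{\rho^2(s^2+t^2)-2\rho st}{2(1-\rho^2)}\right\}\ge e^{-bz^2}.$$

Take $v=01$ if $\rho>0$ and $v=00$ if $\rho<0$. The probability of the corner square is a constant multiple of

$$\int_z^\infty\!\!\int_z^\infty\exp\left\{-\frac{s^2+t^2+2|\rho|st}{2(1-\rho^2)}\right\}\mathrm ds\,\mathrm dt\lesssim z^{-2}e^{-(1+b)z^2},$$

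where we have bounded the quadratic form below by its tangent plane at $(z,z)$. So Theorem 4 applies with $a=2b$, and

$$n_k^\pm\asymp k^{(3-|\rho|)/(1-|\rho|)}(\log k)^{-b/2}.$$

The exponent is $5$ when $\rho=0.5$ and $21$ when $\rho=0.9$.

## 6 Conclusions

We have found the grid size needed to construct a minimum information copula from its mixed moments. Over the copulas bounded below by $\varepsilon\Pi$, with $k\ge5$ and $\varepsilon\le1/2$, it has order $k^3\varepsilon^{-1/2}$. The midpoint and checkerboard grids both attain this order, and no grid fixed in advance improves on it. For the individual copulas of Sect. 5, the midpoint threshold is determined by the mass near three corners.

Several questions remain. Theorem 2 does not cover points chosen after the moments are known, and we have not shown that the error bound of Theorem 1 has the best dependence on $k$. Theorems 3 and 4 concern the constraint functions $x^iy^j$. Adding functions of one variable to them, as happens on passing to products of orthogonal polynomials, leaves the continuous and checkerboard problems unchanged but alters the term $\mathcal E_n$. We have not determined the thresholds for those variants, or the checkerboard threshold for the Gaussian and Clayton copulas.
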